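# A Short Proof of Convergence for Anytime Hierarchical Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Arslan and Koditschek proved that their anytime hierarchical clustering procedure reaches a homogeneous tree in finitely many steps, for every NNI-reducible linkage, initial tree and order of moves. We give a short, self-contained proof of this theorem. If the procedure cycles, take a largest cluster that it rearranges and add up the linkage values strictly below that cluster. This sum never rises along the cycle and falls at least once, which is impossible. We also give short proofs of their companion results for single and average linkage, and extend the latter to every strongly reducible linkage.

**Keywords:** Anytime Algorithm, Hierarchical Clustering, Homogeneity, Nearest Neighbor Interchange, Termination

## 1. Introduction

A clustering hierarchy is usually built from scratch, by merging two closest clusters until only one remains. When the data change a little at a time, repairing the current hierarchy is more attractive than rebuilding it. Arslan and Koditschek [1] proposed a local rule for such repairs: whenever a cluster is closer to its parent's sibling than to its own, regroup the three clusters so that a closest pair become siblings. One repair can create new defects both above and below it, and for an arbitrary linkage the process can run forever (Appendix B). The main theorem of [1] says that it stops for every *NNI-reducible* linkage, a class containing the single, complete, minimax and Ward's linkages. This paper gives a simpler proof of that theorem.

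### 1.1 Contributions of the Paper

We prove the convergence theorem [1, Theorem 2] in full generality, allowing ties and any choice of moves. The proof follows a single sum around a hypothetical cycle and uses only the definitions. It needs no lexicographic potential, no tracking of tree levels, and no separate treatment of moves that preserve the total linkage.

We also recover the other convergence guarantees of [1]. For single linkage, the terminal trees are exactly those of batch clustering. For average linkage, which is not NNI-reducible, termination follows from a short argument valid for all strongly reducible linkages.

### 1.2 A Brief Summary of Related Literature

The closest work is [1], which supplies our definitions, the procedure, and the statements of Theorems 1 and 2. Its proof of Theorem 2 is the only earlier one known to us. That proof combines a nonincreasing sum of linkage values with a lexicographically ordered vector of level sums. We borrow the idea of summing linkage values, and compare the two arguments in Section 4.2. Ruling out a cycle through an extremal participant is a standard device, familiar from Bland's analysis of the simplex method [2].

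Nearest neighbor interchanges go back to Robinson [10] and to Moore, Goodman and Barnabas [8]. They appear as rotations in the incremental methods of [6, 7]. Kauchak and Dasgupta [5] use tree restructurings to improve a hierarchical $k$-means cost, and Jowhari [4] uses interchanges to improve the objective of Moseley and Wang [9]. Jowhari's formula for the change in that objective also yields a short termination proof for average linkage, but it does not address general NNI-reducible linkages.

Our proof of Theorem 1 uses the classical reasoning that connects single linkage with minimum spanning trees [3], and we claim no new idea there.

### 1.3 Organization of the Paper

Section 2 fixes notation. Section 3 recalls homogeneity and characterizes it for single linkage. Section 4 describes the procedure and proves convergence. Section 5 concludes. The appendices verify the standard examples and treat strongly reducible linkages.

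## 2. Background & Notation

### 2.1 Datasets and Linkages

Fix a dataset $(\mathrm{x}_j)_{j\in J}$ in $\mathbb{R}^m$, indexed by a finite nonempty set $J$, with dissimilarities $d_{ij}=d_{ji}\ge 0$ and $d_{ii}=0$. A *linkage* assigns a dissimilarity $\zeta(A,B)=\zeta(B,A)\ge 0$ to every pair of disjoint nonempty sets $A,B\subseteq J$. The dataset is suppressed from the notation. Writing $\mathrm{c}(A)$ for the centroid of the points indexed by $A$, the standard examples are as follows.

| Linkage | $\zeta(A,B)$ |
|---|---|
| Single | $\min_{a\in A,\,b\in B} d_{ab}$ |
| Complete | $\max_{a\in A,\,b\in B} d_{ab}$ |
| Average | $\frac{1}{\lvert A\rvert\lvert B\rvert}\sum_{a\in A,\,b\in B} d_{ab}$ |
| Minimax | $\min_{a\in A\cup B}\max_{b\in A\cup B} d_{ab}$ |
| Ward | $\frac{\lvert A\rvert\lvert B\rvert}{\lvert A\rvert+\lvert B\rvert}\lVert \mathrm{c}(A)-\mathrm{c}(B)\rVert_2^2$ |

### 2.2 Hierarchies

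Let $\mathcal{BT}_J$ be the finite set of rooted binary trees whose leaves are labelled bijectively by $J$, with children unordered. We identify each vertex with its *cluster*, the set of leaves at or below it, and write $\mathcal{C}(\tau)$ for the set of clusters of $\tau$. Any two clusters of a tree are nested or disjoint.

The *height* of a cluster $K$ with children $K_1,K_2$ is
$$h_\tau(K):=\zeta(K_1,K_2).$$
Leaves have height $0$.

### 2.3 Nearest Neighbor Interchange (NNI) Moves

Call $(A,B,C)$ a *triplet* of $\tau$ if $A$ and $B$ are siblings and $C$ is the sibling of $A\cup B$.

**Definition 1.** The *NNI move* at a triplet $(A,B,C)$ exchanges the subtrees at $A$ and $C$:
$$((A,B),C)\;\longrightarrow\;(A,(B,C)).$$
Its *pivot* is the cluster $P=A\cup B\cup C$.

The move has two effects:

- It replaces the cluster $A\cup B$, of height $\zeta(A,B)$, by $B\cup C$, of height $\zeta(B,C)$. Both are proper subsets of $P$.
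- It changes the height of $P$ from $\zeta(A\cup B,C)$ to $\zeta(A,B\cup C)$.

Every other cluster keeps its children, and hence its height.

### 2.4 Hierarchical Agglomerative Clustering

*Agglomerative clustering* starts with the partition of $J$ into singletons. It repeatedly merges two blocks of least linkage, breaking ties arbitrarily, until one block remains. The blocks that occur along the way are the clusters of a tree in $\mathcal{BT}_J$.

## 3. Homogeneity

The procedure of [1] seeks a tree in which no local regrouping would bring a closer pair together.

**Definition 2.** A tree is *$\zeta$-homogeneous* if each of its triplets $(A,B,C)$ satisfies
$$\zeta(A,B)\le\min\big(\zeta(A,C),\,\zeta(B,C)\big).\tag{1}$$
It is *$\zeta$-monotone* if each of its triplets satisfies $\zeta(A,B)\le\zeta(A\cup B,C)$, that is, if no cluster is higher than its parent.

The next result identifies these trees for single linkage. The proof of convergence does not depend on it.

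**Theorem 1** ([1, Theorem 1])**.** *For single linkage, the following are equivalent for $\tau\in\mathcal{BT}_J$: (i) $\tau$ is homogeneous; (ii) $\tau$ is monotone; (iii) $\tau$ is a possible outcome of agglomerative clustering.*

*Proof.* For single linkage the right side of (1) equals $\zeta(A\cup B,C)$, so (i) and (ii) coincide.

Assume (iii). Each merge takes place at the least dissimilarity between points in different blocks. This value cannot decrease as the partition coarsens. Children are formed before their parents, so (ii) holds.

Assume (ii). List the non-leaf clusters by increasing height, breaking ties by increasing size. Children precede their parents, so we can form the clusters in this order, each by merging two current blocks. Suppose that $K$ is next and that $i,j$ lie in different blocks. The smallest cluster $L$ containing $i$ and $j$ has not yet been formed, and its children separate $i$ from $j$. Hence $d_{ij}\ge h_\tau(L)\ge h_\tau(K)$. The children of $K$ are therefore a pair of blocks of least linkage, which proves (iii). ∎

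## 4. Anytime Hierarchical Clustering

Table 1 restates the procedure of [1, Table 3].

> **Table 1: Anytime Hierarchical $\zeta$-Clustering**
>
> Start from any $\tau\in\mathcal{BT}_J$. While $\tau$ is not $\zeta$-homogeneous:
>
> 1. Choose any triplet $(A,B,C)$ violating (1), and name the siblings $A,B$ so that $\zeta(A,C)\ge\zeta(B,C)$.
> 2. Perform the NNI move at $(A,B,C)$.

Thus every move of the procedure satisfies
$$\zeta(B,C)<\zeta(A,B)\qquad\text{and}\qquad\zeta(B,C)\le\zeta(A,C).\tag{2}$$

A *cycle* is a nonempty sequence of such moves that returns to its starting tree. Since $\mathcal{BT}_J$ is finite, any run that never reaches a homogeneous tree contains a cycle.

### 4.1 Proof of Convergence

**Definition 3** ([1, Definition 5])**.** A linkage $\zeta$ is *NNI-reducible* if, for all pairwise disjoint nonempty $A,B,C\subseteq J$ with $\zeta(B,C)\le\min(\zeta(A,B),\zeta(A,C))$,
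$$\zeta(B,C)+\zeta(A,B\cup C)\;\le\;\zeta(A,B)+\zeta(A\cup B,C).\tag{3}$$

The definition in [1] includes a second inequality, which is (3) with the names $B$ and $C$ exchanged. By (2), such a linkage satisfies (3) at every move of the procedure.

**Theorem 2** ([1, Theorem 2])**.** *Let $\zeta$ be NNI-reducible. From every initial tree, and for every choice of moves, the procedure of Table 1 stops after finitely many steps at a $\zeta$-homogeneous tree.*

*Proof.* Suppose there is a cycle, and let $Q$ be a pivot of largest size among its moves. A move removes only a proper subset of its own pivot, so $Q$ is a cluster of every tree in the cycle. For these trees, sum the heights strictly below $Q$:
$$V(\tau):=\sum_{K\in\mathcal{C}(\tau),\;K\subsetneq Q}h_\tau(K).$$
Consider a move of the cycle, with triplet $(A,B,C)$ and pivot $P$. Since $P$ cannot properly contain $Q$, there are three possibilities.

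- If $P\cap Q=\emptyset$, then $V$ is unchanged.
- If $P\subsetneq Q$, then the two terms on the right of (3) are replaced in $V$ by the two on the left, so $V$ does not increase.
- If $P=Q$, then the height of $P$ is not counted. The only change is that $\zeta(A,B)$ is replaced by $\zeta(B,C)$, so $V$ strictly decreases by (2).

The last case occurs at least once. Hence $V$ cannot return to its starting value, a contradiction. ∎

By Appendix A, the theorem applies to the single, complete, minimax and Ward's linkages. For single linkage, Theorem 1 shows that every run ends at an outcome of agglomerative clustering. If the pairwise dissimilarities are distinct, each agglomerative merge is forced, so all runs end at the same tree.

### 4.2 A Brief Discussion of the Two Proofs

The proof in [1] starts from the sum $H$ of *all* heights, which is nonincreasing by (3). However, $H$ need not decrease, because a rise in the pivot's height can cancel the gain below it. For Ward's linkage this happens at every move. The proof therefore has a second stage. It shows that the pivot's height rises whenever $H$ is unchanged, groups heights by depth in the tree, and shows that the resulting vector of $|J|-1$ level sums then increases lexicographically.

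Our case $P\subsetneq Q$ is the calculation from the first stage. The second stage disappears because we omit the height of a largest pivot from the sum. Strict decrease is then exactly the inequality that triggered the move, and it no longer matters when equality holds in (3).

## 5. Conclusions

Anytime hierarchical clustering with an NNI-reducible linkage cannot cycle, because the total height strictly below a largest pivot would have to fall. The argument uses only the move rule and the inequality defining NNI-reducibility. Like the original proof, it shows that no tree is visited twice but gives no polynomial bound on the number of moves. The quadratic bound suggested in [1] is not addressed here.

## Appendix A. Examples of NNI-Reducible Linkages

We verify the four examples named in [1]. Write $p=\zeta(A,B)$, $q=\zeta(A,C)$ and $r=\zeta(B,C)$, and assume $r\le\min(p,q)$.

- **Single.** Inequality (3) reads $r+\min(p,q)\le p+r$.
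- **Complete.** It reads $r+\max(p,q)\le p+q$, which is the assumption on $r$.
- **Minimax.** The linkage depends only on the union of its arguments, so (3) reduces to $r\le p$.
- **Ward.** Put $g(I)=|I|\,\|\mathrm{c}(I)\|_2^2$. Expanding squares gives $\zeta(X,Y)=g(X)+g(Y)-g(X\cup Y)$. Both sides of (3) therefore equal $g(A)+g(B)+g(C)-g(A\cup B\cup C)$.

## Appendix B. Termination Analysis for Strongly Reducible Linkages

A linkage is *strongly reducible* [1, Definition 2] if
$$\zeta(A\cup B,C)\ge\min\big(\zeta(A,C),\,\zeta(B,C)\big)\tag{4}$$
for all pairwise disjoint nonempty $A,B,C\subseteq J$. Average linkage qualifies, since its value $\zeta(A\cup B,C)$ is a weighted mean of $\zeta(A,C)$ and $\zeta(B,C)$.

The next result therefore contains the termination result for average linkage [1, Lemma 4]. As in the proof given there, we follow the smallest linkage value involved. Breaking ties by cluster size removes the need for any other property of averages.

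**Proposition 1.** *The conclusion of Theorem 2 also holds for every strongly reducible linkage.*

*Proof.* Suppose there is a cycle. Among its moves choose one, $(A,B,C)$, with $\zeta(B,C)$ least and, subject to that, with $|B\cup C|$ least. This move creates the sibling pair $\{B,C\}$, so some move $(A',B',C')$ of the cycle destroys it. That move destroys only two sibling pairs, which leaves two cases.

- If $\{B,C\}=\{A',B'\}$, then $\zeta(B',C')<\zeta(B,C)$ by (2).
- If $\{B,C\}=\{A'\cup B',C'\}$, then $\zeta(B',C')\le\zeta(B,C)$ by (2) and (4), and $B'\cup C'\subsetneq B\cup C$.

Both cases contradict the choice of $(A,B,C)$. ∎

Some hypothesis on the linkage is needed. On $J=\{1,2,3,4\}$, omitting set braces, let
$$\zeta(1,24)=\zeta(1,34)=0,\qquad \zeta(1,2)=\zeta(1,3)=1,\qquad \zeta(2,4)=\zeta(3,4)=2,$$
and let all other values be $3$. Each of the moves
$$(((1,2),4),3)\to((1,2),(3,4))\to(((3,4),1),2)\to(((1,3),4),2)$$
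satisfies (2). The last tree is the first with the labels $2$ and $3$ exchanged. This exchange preserves $\zeta$, so three more moves complete a cycle.
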